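# How Many Nodes Must Be Trained Together? Hierarchical Classification without a Label Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line hierarchical classification under the H-loss when nothing is assumed about the labels. Hierarchical classifiers are usually built by training one node at a time, and we ask what this practice costs. Call a learner $r$-local if it never trains more than $r$ node classifiers jointly. We characterize exactly the best factor within which such a learner can match the H-loss of the best top-down classifier in hindsight.

For every taxonomy and every $r$, this factor is within universal constants of a simple index: the largest $k$ such that some node has at least $(k-1)r^2$ ancestors and at least $k$ leaves in its subtree. Thus neither depth nor width alone forces joint training. If the loss has cost coefficients, and each node costs at least as much as its children together, the worst factor over all taxonomies is $1+\Theta(1/r^2)$. The upper bounds are achieved by one incremental algorithm, which is efficient for each fixed $r$. The lower bounds need no complexity assumption.

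**Keywords:** hierarchical classification, H-loss, online learning, agnostic learning, reductions, bounded indistinguishability.

## 1. Introduction

In this paper we consider the problem of labelling instances with unions of paths in a taxonomy. A top-down classifier places a binary classifier at each node, and assigns a node to an instance when that node and all its ancestors accept the instance. Performance is measured by the H-loss of Cesa-Bianchi, Gentile, and Zaniboni (2006), which charges only for the topmost mistakes.

All the algorithms considered by those authors train each node separately. Their analysis supports this choice under a stochastic model in which every node has a true parameter vector to estimate. Without such a model, the nodes interact in two ways. Mistakes along a path are charged once, so the nodes of a path do well to err on the same instances. Moreover, one deliberate mistake high in the taxonomy can cancel many mistakes below it. The best top-down classifier may exploit both effects, and searching for it means training whole paths jointly, at a cost exponential in the depth. We ask how much of its performance can be recovered by training only $r$ nodes at a time.

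Related questions have been studied for other losses. Beygelzimer et al. (2009) reduce multiclass to binary classification along trees. Their bounds involve the regret of the node classifiers against the Bayes rule, which need not vanish when the node classes are misspecified. The closest work in spirit is that of Rohatgi et al. (2025) on misspecified sequence models. They show that token-by-token objectives lose a factor linear in the sequence length in squared Hellinger distance, and that for binary linear models this factor can be divided by any constant in polynomial time.

Our methods descend from polynomial regression for agnostic learning (Kalai et al., 2008) and from its matching lower bounds for correlational queries (Gollakota et al., 2020). In particular, a quadratic trade-off between degree and approximation factor is known for disjunctions (see Diakonikolas et al., 2025), and goes back to Nisan and Szegedy (1994). We know of no earlier study of the price of local training under the H-loss.

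Our contribution is threefold:

1. For every taxonomy, every choice of costs, and every $r$, we identify the optimal factor exactly. It is the largest advantage over the Bayes risk available to node outputs any $r$ of which are independent of the label.

2. For the H-loss with unit costs, we compute this factor up to universal constants on *every* taxonomy. Already for $r=1$, it is constant on paths and stars, and logarithmic in the number of nodes on complete binary trees. The usual training protocol loses a factor linear in the number of nodes in all three cases.

3. For general costs, we show that the worst factor tends to a simple cost ratio $\kappa$ as $r$ grows. When $\kappa=1$, the number of jointly trained nodes needed for a factor $1+\varepsilon$ on all taxonomies is $\Theta(1/\sqrt\varepsilon)$. Our upper and lower bounds on this number differ asymptotically by a factor of two.

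Section 2 fixes notation and Section 3 defines local learners. Section 4 gives the algorithm, and Section 5 constructs hard instances. The main theorems are stated and proven in Section 6. Section 7 lists open problems.

## 2. Notation

A taxonomy $G$ is a forest on $\{1,\dots,N\}$. We write $\mathrm{PAR}(i)$, $\mathrm{ANC}(i)$, $\mathrm{CHILD}(i)$ and $\mathrm{SUB}(i)$ for the parent, the proper ancestors, the children and the subtree of $i$, where $i\in\mathrm{SUB}(i)$. Let $h_i=|\mathrm{ANC}(i)|+1$ and $h=\max_i h_i$, and let $W_i$ be the number of leaves in $\mathrm{SUB}(i)$. A *chain* is a subset of a root-to-leaf path. An *antichain* is a set in which no node is an ancestor of another. The indicator of a predicate $\phi$ is $\{\phi\}$.

Labels and predictions lie in the set $\mathcal V$ of vectors $v\in\{0,1\}^N$ satisfying $v_i\le v_{\mathrm{PAR}(i)}$, where $v_{\mathrm{PAR}(i)}=1$ for a root. We put $s_i=v_{\mathrm{PAR}(i)}-v_i$. The nodes with $s_i=1$ form an antichain. Given costs $c_i>0$, the H-loss is

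$$\ell_H(y,v)=\sum_{i=1}^N c_i\,\{y_i\ne v_i\ \wedge\ y_j=v_j\ \forall j\in\mathrm{ANC}(i)\}.$$

It is at most $C=\sum_i c_i$. The largest cost of an antichain in $\mathrm{SUB}(i)$ is

$$\bar c_i=\max\Big\{c_i,\sum_{j\in \mathrm{CHILD}(i)}\bar c_j\Big\}.$$

For unit costs, $\bar c_i=W_i$.

We record the outputs of the node classifiers in a vector $z\in\{0,1\}^N$, where $z_i=1$ means that node $i$ *rejects*. A node is *tested* if none of its ancestors rejects. The H-loss of the resulting top-down prediction is

$$\ell(z,v)=\sum_{i\text{ tested}}c_i\big(z_iv_i+(1-z_i)s_i\big).\tag{1}$$

For $V$ with law $P$ on $\mathcal V$, let $\pi_i=\mathbb E V_i$ and $\sigma_i=\pi_{\mathrm{PAR}(i)}-\pi_i$. The Bayes risk $\min_y\mathbb E\,\ell_H(y,V)$ is denoted by $R(P)$ or $R(V)$. By (1), it is the sum over the roots of the quantities

$$R_i=\min\Big\{c_i\pi_i,\ c_i\sigma_i+\sum_{j\in\mathrm{CHILD}(i)}R_j\Big\}.\tag{2}$$

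This recursion is due to Cesa-Bianchi et al. (2004).

Functions of $z$ are written as multilinear polynomials $g=\sum_S g_Sz_S$, with $z_S=\prod_{i\in S}z_i$ and $\|g\|=\sum_S|g_S|$. Möbius inversion gives $|g_S|\le 2^{|S|}\max_z|g(z)|$. Hence, if $g$ has degree at most $r$ and involves at most $h$ variables,

$$\|g\|\le(2h+1)^r\max_z|g(z)|.\tag{3}$$

## 3. Local learners and the reference classifier

Each node $i$ has a pool $\mathcal F_i$, which is a list of $n\ge2$ classifiers with values in $\{0,1\}$. A choice of one $f_i\in\mathcal F_i$ per node is a top-down classifier, with $z_i=1-f_i(x)$ on instance $x$. The pools and a sequence $(x_1,v_1),\dots,(x_T,v_T)$ are arbitrary and fixed in advance.

At time $t$ the learner sees $x_t$, predicts an element of $\mathcal V$, possibly at random, and then sees $v_t$. We denote its total H-loss by $L_T$. The reference is the top-down classifier with the smallest total H-loss, and we denote this loss by $L_T^*$.

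The learner knows $G$, the costs, $n$ and $T$, but reaches the pools only through *training calls*. In a call it names a set $S$ of nodes and any real-valued objective $\Phi$ on tuples of classifiers $(f_i)_{i\in S}$. It then receives, as it prefers, one of the following:

- a minimizer of $\Phi$ over $\prod_{i\in S}\mathcal F_i$, with ties broken uniformly at random;
- a tuple drawn from this product with probability proportional to $e^{-\Phi}$.

A call returns the classifiers themselves, not their positions in the lists. The learner may store, evaluate and combine them in any way. It is *$r$-local* if $|S|\le r$ in every call.

We say that a factor $\alpha\ge0$ is *attainable* if there are an $r$-local learner and a constant $K$ such that, for all $n$, $T$, pools and sequences, the learner makes at most $KT^K$ calls and

$$\mathbb E L_T\le\alpha L_T^*+K\,T^{1-1/K}\ln n .$$

The usual protocol trains each node on the examples that are positive for its parent. Even if each node gets the classifier making the fewest mistakes on these examples in hindsight, the protocol can lose a factor approaching $\max\{h,W\}$ on any unit-cost tree with $W$ leaves.

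For the factor $W$, let every label be the whole tree. Let the leaves always reject, and offer both constant classifiers at the other nodes. The protocol pays $W$ per step, whereas rejecting at the root costs $1$.

For the factor $h$, let every label be a fixed longest path, and let the nodes off this path always reject. Offer two classifiers at the $i$-th node of the path. One rejects only on a common block of $m+1$ steps, and the other only on a private block of $m$ steps. The protocol pays $hm$, whereas $m+1$ is possible.

The limits of local learning turn out to be governed by the following objects. A pair $(Z,V)$ of random vectors in $\{0,1\}^N\times\mathcal V$ is *$r$-blind* if $(Z_i)_{i\in S}$ is independent of $V$ whenever $|S|\le r$. Equivalently, $\mathbb E[Z_S\mid V]$ is constant for all such $S$. In the language of Bogdanov et al. (2016), the conditional laws of $Z$ are $r$-wise indistinguishable. We define $\rho_r$ as the least $\alpha$ such that

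$$R(V)\le\alpha\,\mathbb E\,\ell(Z,V)\qquad\text{for all $r$-blind pairs }(Z,V).$$

Constant vectors $Z$ show that $\rho_r\ge1$.

## 4. A local learning algorithm

Let $P$ have full support on $\mathcal V$, so that all $\pi_i$ and $\sigma_i$ are positive. An *$(\alpha,\varepsilon)$-certificate* for $P$ is a function $g^P(z,v)=\sum_{|S|\le r}g^P_S(v)z_S$ such that, for all $z$ and $v$,

$$g^P(z,v)\le\ell(z,v)\qquad\text{and}\qquad R(P)\le\alpha\,\mathbb E_{V\sim P}\,g^P(z,V)+\varepsilon .\tag{4}$$

Our algorithm, H-LOC, is shown in Figure 1. It forecasts a law $P$ for the next label and outputs the Bayes prediction for $P$. The forecasts are chosen so that no group of $r$ node classifiers can exploit their errors on the coefficients of the certificate. This design borrows from loss outcome indistinguishability (Gopalan et al., 2023) and forecast hedging (Foster and Hart, 2021). Finding the forecasts by an inner no-regret loop is also a known device (see Zhang et al., 2025).

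> **Algorithm H-LOC.**
>
> **Parameters:** certificates $g^P$ whose monomials belong to a family $\mathcal S$; a factor $\alpha$; rates $\beta,\beta'>0$.
>
> For $t=1,\dots,T$ do
>
> 1. Observe $x_t$. For each $S\in\mathcal S$, draw $T$ tuples using the objective
> $$\Phi=\beta\sum_{t'<t}a_{S,t'}\prod_{i\in S}\big(1-f_i(x_{t'})\big).$$
> Let $\widehat\zeta_{S,t}$ be the average of $\prod_{i\in S}(1-f_i(x_t))$ over these tuples, with $\widehat\zeta_{\emptyset,t}=1$.
>
> 2. Let $P_1$ be uniform on $\mathcal V$. For $k=1,\dots,T$, let $y_k$ be a Bayes prediction for $P_k$ and set
> $$D_k(v)=\ell_H(y_k,v)-\alpha\sum_{S\in\mathcal S}g_S^{P_k}(v)\,\widehat\zeta_{S,t},\qquad P_{k+1}(v)\propto P_k(v)\,e^{\beta'D_k(v)}.$$
>
> 3. Predict $y_k$ for a uniformly random $k\in\{1,\dots,T\}$.
>
> 4. Observe $v_t$ and set $a_{S,t}=\frac1T\sum_{k=1}^T\big(g_S^{P_k}(v_t)-\mathbb E_{P_k}g_S^{P_k}\big)$.

Figure 1: The $r$-local algorithm H-LOC. For $r=1$, each objective in step 1 is a weighted binary classification error, up to an additive constant.

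**Lemma 1** *Let $\alpha\ge1$. Suppose that every $P$ of full support has an $(\alpha,\varepsilon)$-certificate with monomials in $\mathcal S$ and with $\|g^P(\cdot,v)\|\le B$ for all $v$. Assume $B\ge C$ and $M=|\mathcal S|\ge N$. With $\beta=B^{-1}\sqrt{Mr\ln n/T}$ and $\beta'=(\alpha B)^{-1}\sqrt{N/T}$, H-LOC makes at most $MT^2$ calls and satisfies*

$$\mathbb EL_T\le\alpha L_T^*+\varepsilon T+6\alpha B\sqrt{MrT\ln n}.$$

**Proof.** We use the standard bound for exponential weights twice. With $m$ experts, rate $\beta$, and any losses whose range at step $t$ has length at most $b_t$, the regret of the weighted average is at most $(\ln m)/\beta+(\beta/8)\sum_tb_t^2$ (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2).

Fix $t$, and let $\langle\cdot\rangle$ denote the average over $k$. Step 2 runs exponential weights on at most $2^N$ experts, with gains $D_k$ whose range has length at most $3\alpha B$. Therefore

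$$\langle D_k(v_t)\rangle\le\langle\mathbb E_{P_k}D_k\rangle+2\alpha B\sqrt{N/T},$$

which is the same as

$$\langle\ell_H(y_k,v_t)\rangle\le\langle R(P_k)\rangle+\alpha\sum_Sa_{S,t}\widehat\zeta_{S,t}+2\alpha B\sqrt{N/T}.$$

Let $z^*_t$ be the output of the reference classifier at time $t$, and let $z^*_{S,t}$ be its monomials. The two inequalities in (4) give

$$\langle R(P_k)\rangle-\varepsilon\le\alpha\langle g^{P_k}(z_t^*,v_t)\rangle-\alpha\sum_Sa_{S,t}z^*_{S,t}\le\alpha\,\ell(z_t^*,v_t)-\alpha\sum_Sa_{S,t}z^*_{S,t}.$$

Summing over $t$, we obtain

$$\mathbb EL_T\le\alpha L_T^*+\varepsilon T+2\alpha B\sqrt{NT}+\alpha\,\mathbb E\sum_{t,S}a_{S,t}\big(\widehat\zeta_{S,t}-z^*_{S,t}\big).$$

Let $\zeta_{S,t}$ be the mean of $\widehat\zeta_{S,t}$ given the past, and note that $\sum_S|a_{S,t}|\le2B$. For each $S$, the law sampled in step 1 is that of exponential weights on at most $n^r$ tuples. Hence, on every run,

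$$\sum_{t,S}a_{S,t}(\zeta_{S,t}-z^*_{S,t})\le\frac{Mr\ln n}{\beta}+\frac{\beta TB^2}{2}=\frac32B\sqrt{MrT\ln n}.$$

Finally, $\sum_Sa_{S,t}(\widehat\zeta_{S,t}-\zeta_{S,t})$ is at most $2B\big(\sum_S(\widehat\zeta_{S,t}-\zeta_{S,t})^2\big)^{1/2}$, whose expectation is at most $B\sqrt{M/T}$. Adding the three error terms, and using $N\le M$ and $n\ge2$, gives the result. □

## 5. A stochastic model for hard instances

We now turn a blind pair into a learning problem, by hiding one good top-down classifier among many that ignore the labels. Hiding a good expert from an optimization oracle is a familiar idea (e.g., Hazan and Koren, 2016). Here it works because any $r$ nodes of the good classifier are distributed exactly like those of a useless one.

**Lemma 2** *Let $(Z,V)$ be $r$-blind and let $\alpha\ge0$. For every $r$-local learner making at most $Q$ calls, there are pools of $n$ linear-threshold classifiers and a sequence of $T$ examples such that*

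$$\mathbb EL_T-\alpha L_T^*\ge T\Big(R(V)-\alpha\,\mathbb E\,\ell(Z,V)-\frac{CrQ^2}{n}\Big).$$

**Proof.** Let $x_1,\dots,x_T$ be the standard basis of $\mathbb R^T$. Draw independent copies $(Z^0_t,V_t)$ of $(Z,V)$. For $u=1,\dots,n-1$, draw further copies $Z_t^u$ of $Z$, independently of each other and of everything else. *Team* $u$ consists of the classifiers $f_i^u(x_t)=1-Z^u_{i,t}$, realized by weight vectors with entries $\pm1/\sqrt T$. The pool of node $i$ is $f_i^0,\dots,f_i^{n-1}$. Team $0$ shows that $\mathbb EL_T^*\le T\,\mathbb E\,\ell(Z,V)$.

Attach an independent standard Gumbel variable $\xi$ to each triple made of a call number, a set $S$, and a tuple of team indices. Answer a sampling call with the tuple minimizing $\Phi-\xi$. Answer a minimization call with the minimizer of $\Phi$ having the largest $\xi$. These answers have the required laws. Moreover, deleting a team that does not appear in an answer leaves that answer unchanged.

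We compare three runs that share all these variables and the learner's randomness:

- run A uses the pools above;
- run B has team $0$ deleted (the learner is still told $n$, and is allowed $Q$ calls);
- run A′ has team $0$ replaced by an independent team drawn like the others.

Let $E_k$ be the event that the $k$-th call of run B, if answered from the pools of run A, would return a member of team $0$. Define $E_k'$ in the same way using the pools of run A′.

Condition on the labels, teams $1,\dots,n-1$, the Gumbel variables and the learner's randomness. This fixes run B, and so fixes the set $S$ of its $k$-th call. The two events depend on team $0$ only through its members in $S$. By blindness, these members have the same conditional law in A and A′. Hence $\mathbb P(E_k)=\mathbb P(E_k')$.

If some $E_k'$ occurs, then runs B and A′ coincide up to the first such call, and at that call A′ receives a member of team $0$. In A′ the teams are exchangeable, and at most $rQ$ of them appear in answers. Thus $\mathbb P(E_k')\le rQ/n$ for every $k$. Runs A and B coincide unless some $E_k$ occurs, so they differ with probability at most $rQ^2/n$.

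In run B the label $V_t$ is independent of the prediction at time $t$, so the expected total loss is at least $TR(V)$. The expected loss in run A is therefore at least $T(R(V)-CrQ^2/n)$. The claimed inequality holds on average over the construction, and hence for some realization of it. □

## 6. Analysis

The first theorem identifies the optimal factor, and the next two evaluate it.

**Theorem 3** *For every taxonomy, all costs and every $r\ge1$, the factor $\rho_r$ is attainable, and no smaller factor is.*

**Theorem 4** *Consider any taxonomy $G$ with unit costs and any $r\ge1$, and let*

$$\eta_r(G)=\max_i\ \min\big\{W_i,\ \lceil h_i/r^2\rceil\big\}.$$

*Then*

$$\tfrac13\,\eta_r(G)\ \le\ \rho_r\ \le\ 8\,\eta_r(G)+6 .$$

*For arbitrary costs, let $w,H\ge1$ be such that no chain contains more than $H$ nodes $j$ with $\bar c_j>wc_j$. Then $\rho_r\le6+4w+4H/r^2$.*

**Theorem 5** *Let $\kappa=\max_i\bar c_i/c_i$. For every taxonomy, all costs and every $r\ge3$,*

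$$\rho_r\le\frac{\kappa}{1-\lceil r/2\rceil^{-2}} .$$

*Conversely, for every $r\ge1$ and $\kappa\ge1$, the supremum of $\rho_r$ over all taxonomies and costs with this value of $\kappa$ is at least $\kappa$. For $\kappa=1$ it is at least $1/\big(1-(r+1)^{-2}\big)$.*

Some comments may help in reading these statements.

**Remark 6** The index $\eta_r$ equals $1$ on paths and on stars. It is $\Theta(1+h/r^2)$ on complete binary trees. Its maximum over trees with $N$ nodes is $\Theta(1+N/r^2)$, reached by a long path ending in many leaves. Thus a constant factor on all such trees requires $r$ of order $\sqrt N$, and this order suffices.

The minimum in the definition of $\eta_r$ has a simple explanation. Many leaves below a node make a deliberate mistake valuable. Many ancestors allow the decision to make that mistake to be shared so that no $r$ of them reveal it.

**Remark 7** We have $\kappa=1$ exactly when $c_i\ge\sum_{j\in\mathrm{CHILD}(i)}c_j$ for all $i$. This holds for the usual cost scalings, by number of siblings or by subtree size (see Rousu et al., 2006). For $\kappa=1$ and small $\varepsilon$, the least $r$ that gives a factor $1/(1-\varepsilon)$ on all taxonomies lies between $\varepsilon^{-1/2}-1$ and $2\varepsilon^{-1/2}+1$. No dependence on the depth remains.

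**Remark 8** The certificates behind Theorems 4 and 5 have $\varepsilon=0$ and $B=C(2h+1)^r$. Their monomials are chains, so we may take $M\le2Nh^{r-1}$. With $\alpha$ equal to any of the stated upper bounds, Lemma 1 then gives

$$\mathbb EL_T\le\alpha L_T^*+6\alpha C(2h+1)^r\sqrt{2Nh^{r-1}\,rT\ln n}.$$

We have not optimized the additive term.

These certificates are affine in $v$ and depend on $P$ only through its marginals. Each $P_k$ in H-LOC is then proportional to $e^{\theta^\top v}$ on $\mathcal V$ for some $\theta$, and its marginals are found by two passes over the forest. Apart from the training calls, the running time is polynomial in $N$, $T$ and $h^r$. A call can always be answered by enumerating $n^r$ tuples.

**Remark 9** For unit instances in $\mathbb R^d$ and $0<\Delta<1$, take each pool to be a $\Delta$-net of the unit sphere, so that $\ln n\le d\ln(3/\Delta)$. The upper bounds then hold against every top-down linear-threshold classifier with unit weight vectors whose margins on the sequence exceed $\Delta$ in absolute value. This is the kind of reference classifier used by Cesa-Bianchi et al. (2006), but the labels are now arbitrary.

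We turn to the proofs. The auxiliary Lemmas 10–14 are proven in the appendix.

**Proof of Theorem 3.** Suppose that $\alpha$ is attainable with constant $K$. Apply Lemma 2 with $n=\lceil T^{2K+1}\rceil$, divide by $T$, and let $T\to\infty$. We obtain $R(V)\le\alpha\,\mathbb E\,\ell(Z,V)$ for every blind pair, so $\alpha\ge\rho_r$. In particular $\rho_r$ is finite, since the proof of Theorem 4 exhibits an attainable factor directly.

For the converse, fix $P$ and $0<\gamma\le1/2$. Let $P'$ be the mixture of $P$ with the uniform law on $\mathcal V$ that gives the latter weight $\gamma$. Consider the linear program that minimizes $\sum_vP'(v)\,\mathbb E_{\mathcal D_v}\ell(Z,v)$ over laws $\mathcal D$ and $(\mathcal D_v)_{v\in\mathcal V}$ on $\{0,1\}^N$, subject to

$$\mathbb E_{\mathcal D_v}Z_S=\mathbb E_{\mathcal D}Z_S\qquad\text{for all }v\text{ and all }|S|\le r .$$

Its feasible points describe blind pairs, so its value is at least $R(P')/\rho_r$. With multipliers $P'(v)g_S(v)$, the dual program maximizes $\min_z\mathbb E_{P'}g(z,V)$ over functions $g\le\ell$ of degree at most $r$ in $z$. An optimal $g$ thus satisfies, for all $z$,

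$$(1-\gamma)R(P)\le R(P')\le\rho_r\,\mathbb E_{P'}g(z,V)\le\rho_r\big((1-\gamma)\,\mathbb E_Pg(z,V)+\gamma C\big).$$

So $g$ is a $(\rho_r,2\rho_r\gamma C)$-certificate for $P$. From $g\le C$ and $\mathbb E_{P'}g(z,V)\ge0$ we get $|g(z,v)|\le C/P'(v)\le2^NC/\gamma$, whence $\|g(\cdot,v)\|\le6^NC/\gamma$. Lemma 1 with $\gamma=T^{-1/4}/2$ gives the factor $\rho_r$ with an additive term $O(T^{3/4}\sqrt{\ln n})$. □

**Proof of Theorem 4.** We begin with the upper bound for arbitrary costs. Fix $P$ of full support. The first step spreads the Bayes risk over the nodes.

**Lemma 10** *There are numbers $\varphi_i\ge0$ such that, for every node $j$,*

$$\varphi_j\le c_j\sigma_j\qquad\text{and}\qquad\sum_{i\in\mathrm{SUB}(j)}\varphi_i\le c_j\pi_j ,$$

*and such that $\sum_i\varphi_i\pi_{\mathrm{PAR}(i)}\ge R(P)/2$.*

We also need a standard polynomial. Put $A=1+H/r^2$.

**Lemma 11** *There is a polynomial $\chi$ of degree at most $r$ with $\chi(0)=0$ and $1\le\chi\le A$ on $[1,H]$.*

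Call $j$ *wide* if $\bar c_j>wc_j$. Let $\nu_i$ be the sum of $z_j$ over the wide ancestors $j$ of $i$, so that $\nu_i\le H$. Set $e_i=\varphi_i\pi_{\mathrm{PAR}(i)}$ and

$$X_i=e_i\Big(\frac{z_iv_i}{\pi_i}+\frac{(1-z_i)s_i}{\sigma_i}\Big),\qquad U_i=e_i\Big(\frac{v_i}{\pi_i}+\frac{s_i}{\sigma_i}\Big),$$

$$Y_i=X_i+\chi(\nu_i)\big(2\varphi_iv_{\mathrm{PAR}(i)}-U_i\big).$$

For each fixed $z$ we have $\mathbb E_PX_i=e_i$ and $\mathbb E_PU_i=2e_i$. The factor multiplying $\chi(\nu_i)$ therefore has mean zero, and

$$\mathbb E_P\sum_iY_i=\sum_ie_i\ge R(P)/2 .\tag{5}$$

Lemma 10 implies $e_i\le\varphi_i\le c_i\min\{\pi_i,\sigma_i\}$. Using also $\pi_{\mathrm{PAR}(i)}=\pi_i+\sigma_i$, we get

$$X_i\le c_i\big(z_iv_i+(1-z_i)s_i\big),\qquad 0\le X_i\le U_i\le\varphi_i+c_i\sigma_i+c_is_i .\tag{6}$$

Now fix $z$ and $v$. If $i$ is tested, then $\nu_i=0$ and $Y_i=X_i$. By (1) and (6), the tested nodes contribute at most $\ell(z,v)$ to $\sum_iY_i$.

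Every other node $i$ lies strictly below a unique tested node $j$ with $z_j=1$. If $v_j=0$, then $v_{\mathrm{PAR}(i)}=v_i=0$ and $Y_i=0$. If $v_j=1$, then $j$ contributes $c_j$ to $\ell(z,v)$, and there are two cases for $i$.

- If $\nu_i\ge1$, then $X_i\le\chi(\nu_i)U_i$, so $Y_i\le2A\varphi_i$.
- If $\nu_i=0$, then $j$ is not wide, and $Y_i=X_i\le2A\varphi_i+c_i\sigma_i+c_is_i$.

We sum these bounds over the nodes $i$ below $j$. Lemma 10 gives $\sum_i\varphi_i\le c_j$. The nodes with $s_i=1$ form an antichain, so $\sum_ic_is_i\le\bar c_j$. Taking expectations gives $\sum_ic_i\sigma_i\le\bar c_j$ as well. The last two sums arise only when $j$ is not wide, that is, when $\bar c_j\le wc_j$. The nodes below $j$ thus contribute at most $(2A+2w)c_j$. Altogether,

$$\sum_iY_i\le(1+2A+2w)\,\ell(z,v).\tag{7}$$

Let $\alpha=2(1+2A+2w)=6+4w+4H/r^2$. By (5) and (7), the function $g=(2/\alpha)\sum_iY_i$ is an $(\alpha,0)$-certificate.

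To bound its norm, note that $\varphi_i\le c_i$, and that $U_i\le c_i$ because $v_is_i=0$. By (3),

$$\|g(\cdot,v)\|\le\frac{4C}{\alpha}\big(1+A(2h+1)^r\big)\le C(2h+1)^r .$$

Lemma 1 shows that $\alpha$ is attainable, and so $\rho_r\le\alpha$.

For unit costs, write $\eta=\eta_r(G)$. Any node with $W_j>\eta$ has $h_j\le\eta r^2$. We may thus take $w=\eta$ and $H=\eta r^2$, which gives $\rho_r\le8\eta+6$.

The lower bound uses an explicit form of the known fact that bounded indistinguishability does not fool a long disjunction (Bogdanov et al., 2016).

**Lemma 12** *Let $H\ge1$ be an integer and let $\omega=r^2/(H+r^2)$. There are random vectors $Z^+,Z^-\in\{0,1\}^H$ with $\mathbb EZ^+_S=\mathbb EZ^-_S$ for all $|S|\le r$, and with $\mathbb P(Z^+\ne0)\le\omega$ and $\mathbb P(Z^-=0)\le\omega$.*

Since $\rho_r\ge1$, we may assume $\eta\ge2$. Choose $i$ with $W_i\ge\eta$ and $h_i>(\eta-1)r^2$. This node is not a leaf. Let $v^+$ be the indicator of $\mathrm{ANC}(i)\cup\mathrm{SUB}(i)$, and obtain $v^-$ from $v^+$ by removing the $W_i$ leaves. Let $V=v^-$ with probability $\delta=1/W_i$, and $V=v^+$ otherwise.

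A prediction that omits a node of $v^-$ always pays at least $1$. Any other prediction pays at least $\delta$ in expectation at each of the $W_i$ leaves. Hence $R(V)\ge1$.

Apply Lemma 12 with $H=h_i$, so that $\omega\le1/\eta$. Given $V=v^\pm$, let $Z$ be distributed as $Z^\pm$ on $\mathrm{ANC}(i)\cup\{i\}$. Set $Z_j=0$ on the rest of $\mathrm{SUB}(i)$, and $Z_j=1$ elsewhere. This pair is $r$-blind.

If some node of $\mathrm{ANC}(i)\cup\{i\}$ rejects, the loss is $1$. Otherwise it is $0$ under $v^+$ and $W_i$ under $v^-$. Therefore

$$\mathbb E\,\ell(Z,V)\le(1-\delta)\omega+\delta(1+W_i\omega)\le\delta+2\omega\le3/\eta ,\tag{8}$$

and $\rho_r\ge\eta/3$. □

**Proof of Theorem 5.** Assume first that $\kappa=1$, and fix $P$ of full support. Give each node $i$ a new leaf child $i'$ of cost $c_i-\sum_{j\in\mathrm{CHILD}(i)}c_j\ge0$, with the constant values $z_{i'}=1$ and $v_{i'}=0$. This does not change (1). In the enlarged forest, each internal node costs exactly as much as its children together. So every antichain meeting all root-to-leaf paths has the same cost $\Lambda$, namely the total cost of the roots. In particular, $\sum_ic_is_i=\Lambda$.

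On each root-to-leaf path, take the first node with $z_i=1$ or $v_i=0$. These nodes form such an antichain, and all of them are tested. At each of them exactly one of $z_iv_i$, $(1-z_i)s_i$ and $z_is_i$ equals $1$. All three quantities vanish at the other tested nodes. Hence

$$\ell(z,v)=\Lambda-\sum_{i\text{ tested}}c_is_iz_i .\tag{9}$$

Give node $i$ the weight $b_i=c_i\sigma_i$, so that $\sum_ib_i=\Lambda$. Let $\Gamma$ be the largest weight of an antichain. Rejecting on such an antichain shows, by (9), that $R(P)\le\Lambda-\Gamma$.

We now decompose the weights into chains, as in the weighted form of Dilworth's theorem. Assign to each node $i$ a half-open interval in $[0,\Gamma)$ whose length is the largest weight of an antichain in $\mathrm{SUB}(i)$. This can be done so that distinct roots get disjoint intervals, and siblings get disjoint subintervals of their parent's interval. Mark an initial segment of length $b_i$ in the interval of $i$. The nodes whose marked segments contain a given point form a chain.

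For each nonempty chain $I$ arising in this way, let $\lambda_I$ be the measure of the set of points that produce it. There are $O(N)$ such chains, and

$$\sum_{I\ni i}\lambda_I=b_i,\qquad\sum_I\lambda_I\le\Gamma,\qquad\sum_I\lambda_I|I|=\Lambda .\tag{10}$$

**Lemma 13** *For all integers $m,J\ge1$ there is a polynomial $q_J$ of degree less than $m$ with $q_J(0)=1$ and*

$$\sum_{x=0}^{J-1}q_J(x)^2\le1+\frac{J-1}{m^2}.$$

Take $m=\lceil r/2\rceil$ and define

$$u_{i,I}(z)=z_i\ q_{|I|}\Big(\sum_{j\in I\cap\mathrm{ANC}(i)}z_j\Big)^2,\qquad g(z,v)=\Lambda-\sum_I\lambda_I\sum_{i\in I}\frac{s_i}{\sigma_i}\,u_{i,I}(z).$$

The degree of $g$ is at most $2m-1\le r$. Each $u_{i,I}$ is nonnegative, and equals $z_i$ when $i$ is tested. So $g\le\ell$ by (9) and (10).

Along the rejecting nodes of a chain $I$, the argument of $q_{|I|}$ takes the successive values $0,1,2,\dots$. Lemma 13 thus gives $\sum_{i\in I}u_{i,I}(z)\le1+(|I|-1)/m^2$ for every $z$. By (10),

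$$\mathbb E_Pg(z,V)\ge\Lambda-(1-m^{-2})\Gamma-m^{-2}\Lambda\ge(1-m^{-2})R(P).$$

Hence $g$ is a certificate with factor $1/(1-m^{-2})$. Since $q_{|I|}^2\le h+1$ at the relevant points, (3) gives $\|g(\cdot,v)\|\le\Lambda(2h+1)^r$.

For general $\kappa$, the costs $\bar c_i$ have ratio $1$ and satisfy $c_i\le\bar c_i\le\kappa c_i$. Their sum over the roots is at most $C$. Build the certificate above for the costs $\bar c_i$ and divide it by $\kappa$. The result is a certificate for the original costs, with factor $\kappa/(1-m^{-2})$ and norm at most $C(2h+1)^r$. Lemma 1 and Theorem 3 give the upper bound.

For the first lower bound, take a path of $H$ unit-cost nodes followed by a leaf of cost $\kappa$. Use the pair from the proof of Theorem 4, with $\delta=\min\{1/2,1/\kappa\}$. Now $R(V)\ge\kappa\delta$. As in (8), and since $1-\delta\le\kappa\delta$,

$$\mathbb E\,\ell(Z,V)\le(1-\delta)\omega+\delta(1+\kappa\omega)\le\delta+2\kappa\delta\omega .$$

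So $\rho_r\ge\kappa/(1+2\kappa\omega)$, which tends to $\kappa$ as $H\to\infty$.

The last claim needs a different blind pair.

**Lemma 14** *For every $h$ there are random vectors $Z^1,\dots,Z^h\in\{0,1\}^h$ such that $\mathbb EZ^k_S$ does not depend on $k$ when $|S|\le r$, and $Z^k$ equals the $k$-th unit vector with probability at least $(r+1)^{-2}$.*

On a path of $h$ unit-cost nodes we have $\kappa=1$, and the H-loss is the zero-one loss. Draw $k$ uniformly from $\{1,\dots,h\}$, let $V$ consist of the first $k-1$ nodes, and let $Z$ be distributed as $Z^k$. This pair is $r$-blind, with $R(V)=1-1/h$ and $\mathbb E\,\ell(Z,V)\le1-(r+1)^{-2}$. Letting $h\to\infty$ finishes the proof. □

## 7. Conclusions and open problems

We have determined what is lost under the H-loss, on arbitrary labels, by training only $r$ nodes at a time. With unit costs the answer is $\eta_r(G)$ up to universal constants, for every taxonomy. When each node costs at least as much as its children together, the worst factor is $1+\Theta(1/r^2)$ regardless of depth.

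Several questions remain. Our lower bounds concern learners that reach large pools through training calls, and they are not lower bounds on running time. It would be interesting to know whether a polynomial-time algorithm with explicit access to the pools can beat the factor $\kappa$ when $\kappa>1$. We also do not know the exact constant in the term $\Theta(1/r^2)$, or a formula like $\eta_r(G)$ that is tight for every cost vector. Finally, H-LOC randomizes and combines many classifiers from each pool. We have not tested it empirically, and the optimal factor for local learners that must predict with a single top-down classifier is open.

## Appendix

Here we prove Lemmas 10–14. Two of the proofs use the points

$$\mu_j=\sin^2\frac{j\pi}{2p},\qquad j=0,\dots,2p-1,$$

for an integer $p\ge1$. They satisfy

$$\sum_{j\text{ odd}}\frac1{\mu_j}=p^2,\qquad\sum_{j\text{ even},\,j\ne0}\frac1{\mu_j}=\frac{p^2-1}3,\qquad\sum_j(-1)^jq(\mu_j)=0\ \text{ if }\deg q<p .\tag{11}$$

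The first two formulas follow from the classical identity $\sum_{l=0}^{p-1}\csc^2(x+l\pi/p)=p^2\csc^2(px)$, taken at $x=\pi/(2p)$ and as $x\to0$. For the third, $q(\mu_j)$ is a linear combination of the sequences $\exp(\sqrt{-1}\,lj\pi/p)$ with $|l|<p$, and each of these is orthogonal to $(-1)^j$.

### Proof of Lemma 10

We show by induction from the leaves that, for each $j$ and each $F\in[0,R_j]$, there are numbers $\varphi_i\ge0$ on $\mathrm{SUB}(j)$ that sum to $F$, obey both constraints at every node of $\mathrm{SUB}(j)$, and satisfy

$$\sum_{i\in\mathrm{SUB}(j)}\varphi_i\pi_{\mathrm{PAR}(i)}\ge F\,\pi_{\mathrm{PAR}(j)}/2 .$$

The second constraint at $j$ is automatic, since $F\le R_j\le c_j\pi_j$ by (2).

If $F\le c_j\sigma_j$, which is always the case at a leaf, put $\varphi_j=F$ and zero elsewhere. Otherwise put $\varphi_j=c_j\sigma_j$. By (2), the remainder $F-\varphi_j$ can be split among the children so that child $i$ receives at most $R_i$. By induction, the sum above is at least

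$$\varphi_j\pi_j+\frac{(F-\varphi_j)\pi_j}2=\frac{c_j\pi_j\sigma_j+F\pi_j}2\ge\frac{F(\sigma_j+\pi_j)}2=\frac{F\,\pi_{\mathrm{PAR}(j)}}2 .$$

Taking $F=R_j$ at every root proves the lemma. □

### Proof of Lemma 11

Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, and let $\tau=\mathcal T_r(1+2/H)$. This polynomial is convex on $[1,\infty)$, with value $1$ and derivative $r^2$ at $1$. Hence $\tau\ge1+2r^2/H$. Put

$$\chi(x)=\frac{\tau-\mathcal T_r\big(1+2(1-x)/H\big)}{\tau-1}.$$

Then $\chi(0)=0$. For $1\le x\le H$ the argument of $\mathcal T_r$ lies in $[-1,1]$, where $|\mathcal T_r|\le1$. Thus $1\le\chi(x)\le1+2/(\tau-1)\le A$. □

### Proof of Lemma 12

Take $p=r$ and put $D=H+r^2$. By a $\mu$-vector we mean a vector of independent Bernoulli variables with mean $\mu$.

With probability $H/D$, let $Z^+=0$. For each odd $j$, with probability $1/(D\mu_j)$, let $Z^+$ be a $\mu_j$-vector.

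With probability $H/D$, let $Z^-$ be a uniformly random unit vector. For each even $j\ne0$, with probability $1/(D\mu_j)$, let $Z^-$ be a $\mu_j$-vector. With the remaining probability, let $Z^-=0$.

By (11), both laws are well defined. The two probability bounds hold because $1-H/D=\omega$. If $|S|=a$ with $1\le a\le r$, then, with the convention $0^0=1$,

$$D\big(\mathbb EZ_S^--\mathbb EZ_S^+\big)=\{a=1\}+\sum_{j\ge1}(-1)^j\mu_j^{a-1}=\sum_{j\ge0}(-1)^j\mu_j^{a-1}=0$$

by (11). □

### Proof of Lemma 13

If $J\le m$, take the polynomial of degree $J-1$ that equals $1$ at $0$ and vanishes at $1,\dots,J-1$.

Assume now that $J>m$. The discrete Chebyshev polynomials $t_l$, of degrees $l=0,\dots,J-1$, are orthogonal on $\{0,\dots,J-1\}$ and satisfy

$$\sum_{x=0}^{J-1}t_l(x)^2=\frac{J}{2l+1}\prod_{k=1}^l(J^2-k^2),\qquad|t_l(0)|=\prod_{k=1}^l(J-k)$$

(Szegő, 1975, Section 2.8). Let $\psi_l$ be $t_l$ scaled to unit norm, and let $\Pi_l=\prod_{k=1}^l\frac{J-k}{J+k-1}$. Then

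$$\psi_l(0)^2=\frac{2l+1}J\prod_{k=1}^l\frac{J-k}{J+k}=\frac{2l+1}{J+l}\,\Pi_l=\Pi_l-\Pi_{l+1}.$$

Hence the polynomial $q_J=(1-\Pi_m)^{-1}\sum_{l<m}\psi_l(0)\,\psi_l$ has $q_J(0)=1$ and

$$\sum_{x=0}^{J-1}q_J(x)^2=\frac1{1-\Pi_m}=1+\frac1{\Pi_m^{-1}-1}.$$

The result follows from

$$\Pi_m^{-1}=\prod_{k=1}^m\Big(1+\frac{2k-1}{J-k}\Big)\ge1+\frac{m^2}{J-1}.$$

□

### Proof of Lemma 14

Take $p=r+1$. Draw an index $j\in\{0,\dots,2p-1\}$, giving probability $1/p^2$ to each even $j$ and probability $(1/\mu_j-1)/p^2$ to each odd $j$. By (11), these probabilities sum to $1$. Given $j$, set the $k$-th component of $Z^k$ to $\{j\text{ is even}\}$, and let the other components be independent Bernoulli variables with mean $\mu_j$.

The index $j=0$ has probability $1/p^2$ and produces the $k$-th unit vector. Now let $|S|=a$ with $1\le a\le r$. The mean $\mathbb EZ_S^k$ equals $\mathbb E\big[\{j\text{ is even}\}\,\mu_j^{a-1}\big]$ if $k\in S$, and equals $\mathbb E\,\mu_j^a$ otherwise. The difference between these two values is

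$$\frac1{p^2}\sum_j(-1)^j(1-\mu_j)\,\mu_j^{a-1},$$

which vanishes by (11), since $a<p$. □
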